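# Generic Central Paths and Quadratic Convergence of a Potential Reduction Algorithm for Generalized Nash Equilibrium Problems under Error Bounds

Claude

*Autonomous unpublished manuscript*

We study interior point methods with a generic centering vector for generalized Nash equilibrium problems (GNEPs) with $C^3$ data. The only local hypothesis is that each KKT point satisfies one of two error bound conditions. It holds for all linear-quadratic games and for almost all linear perturbations of any $C^\infty$ game. Monotonicity, strict complementarity and isolatedness of solutions are not assumed. We prove that, for almost every centering vector, each bounded branch of the central path converges and is continuously differentiable in the square root of the path parameter $\mu$. Every multiplier and slack variable has exact order $1$, $\sqrt\mu$ or $\mu$. This can fail for the customary centering vector. If, in addition, the Jacobian is nonsingular in the interior and the level sets are bounded, then for almost every centering vector a variant of the potential reduction algorithm converges Q-quadratically from every interior starting point. Eventually it takes full steps and solves one linear system per iteration. This covers all linear complementarity problems with a matrix in $P_0\cap R_0$.

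*Keywords:* Generalized Nash equilibrium problem, potential reduction algorithm, central path, error bound, degenerate solution, quadratic convergence.

*2020 Mathematics Subject Classification:* 90C33, 90C51, 91A10, 65H20.

## 1. Introduction

When several players of a GNEP share an active constraint, the KKT points are typically not isolated and the Jacobian of the KKT system is singular there, see the survey [12]. The potential reduction algorithm, adapted to GNEPs in [10] from the framework of [17], needs a nonsingular Jacobian only in the interior. Its global convergence is therefore unaffected. Its speed is a more delicate matter.

Dreves [8] proved linear and superlinear convergence of this algorithm. He assumes that the Jacobian of the Lagrangian gradients is nonsingular, that a reduced KKT matrix is nonsingular at the solution, and that each active constraint has a positive multiplier for some player. Many linear-quadratic games violate these conditions. He leaves open when full steps and quadratic convergence are possible, and how indicators for the active set can be exploited.

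Fast convergence to nonisolated solutions is known for other methods. The LP-Newton method converges quadratically under error bound conditions [9, 11, 13], but solves a linear program in each iteration. The method of [6] solves a linear complementarity problem (LCP) per iteration, and that of [23] needs the rank of the Jacobian at the solution.

Apart from [8], the interior point theory at singular solutions that we know of rests on monotonicity, sufficiency or second-order conditions. For monotone LCPs, quadratic convergence holds under strict complementarity [22]. Without it, the usual steps converge at best linearly [18], while modified steps can be superlinear [15]. Monotone variational inequalities are treated in [19]. For sufficient LCPs, Stoer and Wechs [20] showed that central paths are analytic in $\sqrt\mu$, which leads to the higher-order methods of [21]. In semidefinite optimization the appropriate root of $\mu$ depends on the problem [1, 16]. For general $P_0$-matrices there is a global convergence theory [14], but to our knowledge no comparable local one.

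We show that a generic centering vector can take the place of monotonicity. The game itself is not perturbed. Suppose that the data are $C^3$ and that the error bound hypothesis (A3) of Section 3 holds. Then the following is true for almost every centering vector.

* The square root law holds on every bounded branch of the central path (Theorem 4.6). No nonsingularity assumption is needed for this.
* If the Jacobian is nonsingular in the interior and the level sets are bounded, then Algorithm 1 below converges globally and Q-quadratically with eventually full steps, also to singular, nonisolated and degenerate solutions (Theorem 5.2).

Hypothesis (A3) is implied by the local assumptions of [8], and it holds for every linear-quadratic game. Algorithm 1 uses the same matrices as the algorithm of [8], but it has different targets, a different potential function and a test for full steps. We make no claim about the unmodified algorithm.

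The use of Sard's theorem to obtain regular homotopy paths is classical [4], but it normally gives no information at a singular end point. We apply it to the leading terms of the KKT system at the end point. Any order of magnitude other than $1,\sqrt\mu,\mu$ gives these terms a scaling symmetry, which a generic centering vector rules out. Bernstein [3] uses such symmetries for generic polynomial systems. The separate treatment of estimated degenerate indices goes back to Mizuno [15], and the square root form of the centering equations is that of Darvay [5].

Section 2 states the algorithm and Section 3 the assumptions. Section 4 analyzes the central path, and Section 5 proves quadratic convergence. Two examples follow in Section 6, and open questions in Section 7.

## 2. A potential reduction algorithm for GNEPs

Each player $\nu=1,\dots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$ to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0 .$$

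Throughout, all $\theta_\nu$ and $g^\nu$ are of class $C^3$. Let $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, collect all constraints, where a shared constraint is repeated for each player. Let $F(x,\lambda)$ collect the gradients $\nabla_{x^\nu}(\theta_\nu+(\lambda^\nu)^\top g^\nu)(x)$. With $q:=n+2m$ and $z=(x,\lambda,w)\in\mathbb R^q$, put

$$G(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\end{pmatrix},\qquad H(z):=\begin{pmatrix}G(z)\\ \lambda\circ w\end{pmatrix},$$

where $\circ$ is the componentwise product. The set of KKT points is

$$S:=\{z\mid H(z)=0,\ \lambda\ge0,\ w\ge0\}.$$

Except in Proposition 3.4, our proofs use only that $F$ and $g$ are $C^2$. They therefore also apply to KKT systems of variational and quasi-variational inequalities. Define

$$Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\},\qquad K:=\mathbb R^n\times\mathbb R^{2m}_{++}.$$

Then $H(Z_I)\subseteq K$. The *central path* for a *centering vector* $a\in K$ consists of the solutions of

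$$H(z)=\mu a,\qquad z\in Z_I,\quad \mu>0. \tag{1}$$

In [8, 10] the choice is $a=(0_n,1_m,1_m)$.

For a target $b\in K$ we use the potential function

$$\psi_b(z):=\|H(z)-b\|^2+\sum_{l=n+1}^{q}\big(H_l(z)-b_l\ln H_l(z)\big).$$

Fix $\gamma\in(0,1)$. For $\delta>0$, the procedure $\mathrm{PR}(b,\delta)$ repeats the following step as long as $\|H(z)-b\|>\delta$. It solves $JH(z)d=-H(z)+b$ and replaces $z$ by $z+\alpha d$, where $\alpha\in\{1,\frac12,\frac14,\dots\}$ is maximal with

$$z+\alpha d\in Z_I,\qquad \psi_b(z+\alpha d)\le\psi_b(z)+\gamma\alpha\nabla\psi_b(z)^\top d .$$

For $D\subseteq\{1,\dots,m\}$, we call the rows $n+m+i$ with $i\in D$ the *$D$-rows*. For $p\in K$, let $p^D$ arise from $p$ by taking square roots in the $D$-rows, and put $H^D(z):=H(z)^D$.

**Algorithm 1: Potential reduction with generic centering**

`(S.0)` Choose $z\in Z_I$, $a\in K$ and $\mu\in(0,\frac12]$. Set $\beta:=a_{n+1}/2$.

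`(S.1)` Run $\mathrm{PR}(\mu a,\mu^2)$. Then set
$$D:=\{i\mid\min\{\lambda_i,w_i\}>\mu^{3/4}\},\qquad c:=(\mu a)^D,\qquad \tau:=\mu^2 .$$

`(S.2)` Run $\mathrm{PR}(b,\mu^7)$, where $b\in K$ is given by $b^D=\tau c$.

`(S.3)` Set $\sigma:=\tau/\mu$ and solve
$$JH^D(z)\,d=-H^D(z)+\sigma\tau c. \tag{2}$$

`(S.4)` If
$$z+d\in Z_I,\qquad\|d\|\le\tau,\qquad\|H^D(z+d)-\sigma\tau c\|\le\beta\mu\sigma\tau, \tag{3}$$
set $z:=z+d$ and $\tau:=\sigma\tau$, and go to `(S.3)`. Otherwise replace $\mu$ by any number in $(0,\mu/2]$ and go to `(S.1)`.

After scaling its $D$-rows, system (2) has the matrix $JH(z)$. These rows then read

$$w_id_{\lambda,i}+\lambda_id_{w,i}=-2\lambda_iw_i+2\sigma\tau\,c_{n+m+i}\sqrt{\lambda_iw_i}.$$

For $D=\emptyset$, system (2) has the same form as the one in [8]. The exponents in the algorithm are chosen to keep the proofs short.

The global part of the analysis follows standard lines, compare [10, 17].

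**Theorem 2.1.** *Suppose that $JH$ is nonsingular on $Z_I$ and that the sets $\{z\in Z_I\mid\|H(z)\|\le R\}$ are bounded for all $R$. Then:*

(a) *$H$ is a diffeomorphism from $Z_I$ onto $K$.*

(b) *For all $b\in K$ and $\delta>0$, the procedure $\mathrm{PR}(b,\delta)$ terminates from any point of $Z_I$.*

**Proof.** (a) The preimage in $Z_I$ of a compact subset of $K$ is bounded. It is also closed in $\mathbb R^q$, since its limit points satisfy $\lambda,w\ge0$, $\lambda\circ w>0$ and $g(x)+w>0$. Thus $H:Z_I\to K$ is a proper local diffeomorphism, hence a covering map. The substitution $w\mapsto w-\max\{0,-g(x)\}$ shows that $Z_I$ is connected. Since $K$ is convex, the covering is bijective.

(b) By (a), the level sets of $\psi_b$ are compact subsets of $Z_I$. The direction $d$ is bounded on each of them, and

$$\nabla\psi_b(z)^\top d=-2\|H(z)-b\|^2-\sum_{l>n}\frac{(H_l(z)-b_l)^2}{H_l(z)}\le-2\delta^2$$

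before termination. By uniform continuity of $\nabla\psi_b$ near the initial level set, the stepsizes are bounded away from zero. So each step lowers $\psi_b$ by a fixed amount, which can happen only finitely often. □

## 3. Notations and assumptions

For positive quantities, $\alpha\asymp\alpha'$ means that $\alpha/\alpha'$ stays between two positive constants. A positive null sequence $\{\alpha_k\}$ converges *Q-quadratically* if $\alpha_{k+1}=\mathcal O(\alpha_k^2)$. "Almost every" refers to Lebesgue measure. The set of *degenerate* indices of $\bar z\in S$ is

$$D(\bar z):=\{i\mid\bar\lambda_i=\bar w_i=0\}.$$

**Definition 3.1.** A map $f$ with $f(\bar z)=0$ *has an error bound* at $\bar z$ if there is an $\ell>0$ such that $\operatorname{dist}(z,f^{-1}(0))\le\ell\|f(z)\|$ for all $z$ near $\bar z$. A *subsystem* at $\bar z\in S$ is a map consisting of all components of $G$ and any selection of the variables $\lambda_i,w_i$ that vanish at $\bar z$.

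**Assumption 3.2.**

(A1) $JH(z)$ is nonsingular for all $z\in Z_I$.

(A2) The sets $\{z\in Z_I\mid\|H(z)\|\le R\}$ are bounded for all $R$.

(A3) Each $\bar z\in S$ satisfies at least one of the following conditions.

* (A3a) There is an $\ell>0$ with $\operatorname{dist}(z,S)\le\ell\|H(z)\|$ for all $z$ near $\bar z$ with $\lambda,w\ge0$.
* (A3b) Every subsystem at $\bar z$ has an error bound at $\bar z$.

**Remark 3.3.** Conditions (A1) and (A2) are the usual global hypotheses. Sufficient conditions for (A1) are given in [10, Theorem 4.6]. Condition (A2) follows from coercivity of $\|\max\{0,g\}\|$ and the extended Mangasarian–Fromovitz condition, by the argument of [10, Theorem 4.10].

Condition (A3a) is the error bound used for the LP-Newton method in [9]. The local assumptions of [8] imply it, see the proof of [8, Theorem 4.12].

Condition (A3b) allows arbitrary degeneracy. It holds if the Jacobian of each subsystem has locally constant rank. In particular it holds whenever $G$ is affine, and thus for all games with quadratic or linear costs and affine constraints (LQGNEPs). It resembles the piecewise conditions of [13], but involves more subsystems. □

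Condition (A3b) is also typical for nonlinear games. The following transversality argument is in the spirit of [7].

**Proposition 3.4.** *Let the data be $C^\infty$. Replace $\theta_\nu$ by $\theta_\nu+(u^\nu)^\top x^\nu$ and $g$ by $g+v$, where $u\in\mathbb R^n$ and $v$ lies in the subspace defined by $v_i=v_j$ whenever $g_i\equiv g_j$. For almost every $(u,v)$, condition* (A3b) *holds at all KKT points of the perturbed game.*

**Proof.** Consider a map $(G,\lambda_A,w_B)$ with index sets $A,B$. If $g_i\equiv g_j$, then $w_i-w_j=G_{n+i}-G_{n+j}$. We may therefore keep only one index of $B$ for each repeated constraint. This does not change the zero set or increase the residual.

The map $(z,u,v)\mapsto(F+u,\ g+v+w,\ \lambda_A,\ w_B)$ is then a submersion. Indeed, any variation of its value is obtained by adjusting first $\lambda_A$ and $w_B$, then $v$, then the remaining $w_i$, and finally $u$. By the parametric transversality theorem, for almost every $(u,v)$ its derivative in $z$ is surjective at all zeros. This gives the error bound. There are only finitely many pairs $A,B$. □

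## 4. Analysis of the central path

Assumptions (A1) and (A2) are not used in this section. The first lemma is essentially the observation of Behling and Iusem [2] that an error bound makes the zero set a manifold.

**Lemma 4.1.** *Let $f$ be a $C^2$ map with $f(\bar z)=0$. Let $y$ consist of components of $f$ whose gradients form a basis of the row space of $Jf(\bar z)$. Suppose that $\operatorname{dist}(z,f^{-1}(0))\le\ell\|f(z)\|$ for all $z$ near $\bar z$ with $y(z)=0$. Then $f(z)=C(z)y(z)$ near $\bar z$, with a matrix function $C$ of class $C^1$.*

**Proof.** Choose a constant matrix $A$ such that $f_0:=f-Ay$ satisfies $Jf_0(\bar z)=0$. Let $z$ be close to $\bar z$ with $y(z)=0$, and let $z'$ be a nearest zero of $f$. Then $y(z')=0$, and so

$$\|z-z'\|\le\ell\|f(z)\|=\ell\|f_0(z)-f_0(z')\|\le\tfrac12\|z-z'\|.$$

Hence $f(z)=0$. Complete $y$ to local $C^2$ coordinates $(u,y)$. In these coordinates,
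$$f(u,y)=\Big(\int_0^1J_yf(u,ry)\,dr\Big)y. \qquad\square$$

We now introduce coordinates that record how fast the variables tend to zero.

**Definition 4.2.** A *grading of depth $s$* assigns to each of the functions $\lambda_i,w_i$ a degree in $\{0,\dots,s\}$ such that $\deg\lambda_i+\deg w_i=s$. Each component of $G$ gets degree $s$.

A *chart* for this grading is a $C^2$ diffeomorphism $y=(y_0,\dots,y_s)$ from an open set $U\subseteq\mathbb R^q$ onto an open set, with possibly empty blocks, that has the following two properties. For $l\ge1$, the block $y_l$ consists of some of the graded functions of degree $l$. Each graded function $f$ of degree $l\ge1$ has a representation

$$f(z)=\sum_{j=l}^s c_{f,j}(z)^\top y_j(z),\qquad z\in U, \tag{4}$$

with $C^1$ coefficients, which we regard as part of the chart. □

For $\xi=(\xi_0,\dots,\xi_s)$ with $(\xi_0,0,\dots,0)\in y(U)$, put $\pi(\xi):=y^{-1}(\xi_0,0,\dots,0)$ and

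$$\hat f(\xi):=\begin{cases}f(\pi(\xi))&\text{if }\deg f=0,\\ c_{f,l}(\pi(\xi))^\top\xi_l&\text{if }\deg f=l\ge1.\end{cases}$$

The *leading map* of the chart is

$$\Psi:=(\hat G,\ \hat\lambda\circ\hat w).$$

It is a $C^1$ map from an open subset of $\mathbb R^q$ into $\mathbb R^q$.

**Lemma 4.3.** *Let $\bar z\in S$, and consider a grading in which exactly the graded functions vanishing at $\bar z$ have positive degree. There is a chart for this grading with $\bar z\in U$ in each of the following cases:*

(a) *Condition* (A3b) *holds at $\bar z$.*

(b) *Condition* (A3a) *holds at $\bar z$, and $D(\bar z)=\emptyset$.*

**Proof.** (a) For $l=s,s-1,\dots,1$, select $y_l$ among the functions of degree $l$ so that the gradients of $(y_l,\dots,y_s)$ at $\bar z$ form a basis of the span of the gradients of all functions of degree at least $l$. These latter functions form a subsystem, so Lemma 4.1 gives (4). Complete the coordinates by affine functions $y_0$.

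(b) Only the degrees $0$ and $s$ occur. Let $f$ collect the functions of degree $s$. Select $y_s$ as in (a), including all $m$ variables that vanish at $\bar z$. Near $\bar z$, a point with $y_s(z)=0$ satisfies $\lambda,w\ge0$ and $\|H(z)\|=\|f(z)\|$. Moreover, every point of $S$ near $\bar z$ is a zero of $f$. Thus (A3a) gives the hypothesis of Lemma 4.1. □

There are finitely many gradings of depth at most $2m+2$. For each of them, choose countably many charts whose domains cover the domains of all its charts. This is possible by Lindelöf's theorem. Let $\mathcal C$ be the resulting countable family.

We call $a\in K$ *generic* if it is a regular value of the leading map of every chart in $\mathcal C$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, almost every $a\in K$ is generic.

A *regular end* for $a$ is a chart of depth $2$ together with a point $\bar\xi$ such that

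$$\Psi(\bar\xi)=a,\qquad J\Psi(\bar\xi)\text{ is nonsingular},\qquad\hat\lambda(\bar\xi)>0,\qquad\hat w(\bar\xi)>0 .$$

The next lemma is the key step.

**Lemma 4.4.** *Let $a$ be generic. Let $z^k\in Z_I$ and $\mu_k>0$ satisfy*

$$z^k\to\bar z,\qquad\mu_k\to0,\qquad H(z^k)/\mu_k\to a .$$

*Suppose that* (A3a) *or* (A3b) *holds at $\bar z$. Then there is a regular end for $a$, with chart in $\mathcal C$ and $\pi(\bar\xi)=\bar z$, such that along a subsequence*

$$\Big(y_0(z^k),\ \frac{y_1(z^k)}{\sqrt{\mu_k}},\ \frac{y_2(z^k)}{\mu_k}\Big)\to\bar\xi .$$

*Under* (A3a) *we also have $D(\bar z)=\emptyset$.*

**Proof.** *Step 1: Orders of magnitude.* Consider the $2m+3$ positive sequences $\lambda_i^k$, $w_i^k$, $1$, $\sqrt{\mu_k}$, $\mu_k$. After passing to a subsequence, the ratio of any two of them converges in $[0,\infty]$. Call two sequences equivalent if this limit is finite and positive. Number the classes $0,\dots,s$ by decreasing size, so that $s\le2m+2$.

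The variables are bounded and $\lambda_i^kw_i^k/\mu_k\to a_{n+m+i}>0$. Hence $1$ lies in class $0$ and $\mu_k$ lies in class $s$. The operation $\rho^k\mapsto\mu_k/\rho^k$ induces an order-reversing bijection of the classes, so it sends class $l$ to class $s-l$. It exchanges the classes of $\lambda_i^k$ and $w_i^k$ and fixes that of $\sqrt{\mu_k}$.

Consequently $s\ge2$ is even, and the class numbers define a grading of depth $s$. Exactly the graded functions vanishing at $\bar z$ have positive degree. Choose positive sequences $\rho_l^k$ of the order of class $l$ with

$$\rho_0^k=1,\qquad\rho_l^k\rho_{s-l}^k=\mu_k .$$

Along a further subsequence, $f(z^k)/\rho^k_{\deg f}$ converges for each graded function $f$. The limit is positive if $f$ is one of the variables $\lambda_i,w_i$.

*Step 2: A chart.* Suppose that (A3a) holds. Then $\min\{\lambda_i^k,w_i^k\}\le\operatorname{dist}(z^k,S)=\mathcal O(\mu_k)$. For $i\in D(\bar z)$ this would give $\lambda_i^kw_i^k=o(\mu_k)$, which is impossible. Thus $D(\bar z)=\emptyset$.

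Under either hypothesis, Lemma 4.3 now shows that $\bar z$ lies in the domain of a chart for our grading. Hence it lies in the domain of such a chart from $\mathcal C$.

*Step 3: Passing to the limit.* By Step 1, the limits $\bar\xi_l:=\lim y_l(z^k)/\rho_l^k$ exist, and $\pi(\bar\xi)=\bar z$. Divide (4) by $\rho_l^k$ and use $\rho_j^k/\rho_l^k\to0$ for $j>l$. This gives

$$f(z^k)/\rho^k_{\deg f}\to\hat f(\bar\xi),$$

which is also true for degree $0$. Therefore $\hat\lambda(\bar\xi)>0$ and $\hat w(\bar\xi)>0$. Since $\rho_l^k\rho_{s-l}^k=\mu_k$, we also get $\Psi(\bar\xi)=a$. As $a$ is generic, $J\Psi(\bar\xi)$ is nonsingular.

*Step 4: The depth is two.* Assume $s\ge4$. Then class $1$ contains none of the sequences $1,\sqrt{\mu_k},\mu_k$, so it contains a variable $f$. From $\hat f(\bar\xi)>0$ we obtain $\bar\xi_1\ne0$.

Multiply the block $\bar\xi_1$ by $\kappa>0$, and divide the different block $\bar\xi_{s-1}$ by $\kappa$. This does not change $\hat G$, which depends only on $\xi_0$ and $\xi_s$. In a product $\hat\lambda_i\hat w_i$ with degrees $1$ and $s-1$, the two changes cancel. No other product is affected. Differentiation at $\kappa=1$ gives a nonzero vector in the kernel of $J\Psi(\bar\xi)$, contradicting Step 3.

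Hence $s=2$, and $(\rho_0^k,\rho_1^k,\rho_2^k)=(1,\sqrt{\mu_k},\mu_k)$. □

Next we describe $H$ near a regular end. Put $\bar z:=\pi(\bar\xi)$. The functions of positive degree vanish at $\bar z$, and those of degree $0$ are positive there. So $\bar z\in S$, and $D:=D(\bar z)$ is the set of indices with $\deg\lambda_i=\deg w_i=1$.

For $(\xi,t,\varepsilon)$ near $(\bar\xi,0,0)$, define

$$\zeta=\zeta(\xi,t,\varepsilon):=y^{-1}(\xi_0,\ \varepsilon\xi_1,\ \varepsilon t\xi_2)$$

and

$$\tilde f:=\begin{cases}f(\zeta)&\text{if }\deg f=0,\\ c_{f,1}(\zeta)^\top\xi_1+t\,c_{f,2}(\zeta)^\top\xi_2&\text{if }\deg f=1,\\ c_{f,2}(\zeta)^\top\xi_2&\text{if }\deg f=2.\end{cases} \tag{5}$$

By (4), the value $f(\zeta)$ equals $\tilde f$, $\varepsilon\tilde f$ and $\varepsilon t\tilde f$ in these three cases. The map $\Phi:=(\tilde G,\tilde\lambda\circ\tilde w)$ is $C^1$ and satisfies $\Phi(\xi,0,0)=\Psi(\xi)$ and

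$$H_l(\zeta)=\begin{cases}\varepsilon^2\,\Phi_l(\xi,t,\varepsilon)&\text{in the }D\text{-rows},\\ \varepsilon t\,\Phi_l(\xi,t,\varepsilon)&\text{in all other rows}.\end{cases} \tag{6}$$

**Lemma 4.5.** *For a regular end for $a\in K$, the following holds.*

(a) *Near $(\bar\xi,0,0)$, the matrix $J_\xi\Phi$ has a bounded inverse, and all $\tilde\lambda_i,\tilde w_i$ lie between positive constants. If also $t,\varepsilon>0$, then $\zeta\in Z_I$ and $JH(\zeta)$ is nonsingular.*

(b) *For $(p,t,\varepsilon)$ near $(a,0,0)$, the equation $\Phi(\xi,t,\varepsilon)=p$ has exactly one solution $\xi=X(p,t,\varepsilon)$ near $\bar\xi$. The map $X$ is $C^1$.*

**Proof.** By continuity, $J_\xi\Phi$ stays nonsingular, $\tilde\lambda,\tilde w$ stay positive, and $\Phi$ stays in $K$. Together with (6) and the chain rule, this gives (a). Part (b) is the implicit function theorem. □

The central path corresponds to $\varepsilon=t=\sqrt\mu$.

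**Theorem 4.6.** *Assume* (A3), *let $a$ be generic, and let $R>0$. Then there are $\bar\mu>0$ and finitely many branches $z(\mu)$, $0<\mu\le\bar\mu$, of solutions of* (1) *that contain all solutions with $\|z\|\le R$ and $\mu\le\bar\mu$. Each branch has the following properties.*

(a) *It converges to some $\bar z\in S$ as $\mu\downarrow0$, and it is a $C^1$ function of $\sqrt\mu$ up to $\mu=0$.*

(b) *The matrix $JH(z(\mu))$ is nonsingular. With $d:=-JH(z(\mu))^{-1}H(z(\mu))$, we have*

| case | $\lambda_i(\mu)$ | $w_i(\mu)$ | $\lim d_{\lambda,i}/\lambda_i$ | $\lim d_{w,i}/w_i$ |
|---|---|---|---|---|
| $\bar\lambda_i>0$ | $\asymp1$ | $\asymp\mu$ | $0$ | $-1$ |
| $\bar w_i>0$ | $\asymp\mu$ | $\asymp1$ | $-1$ | $0$ |
| $i\in D(\bar z)$ | $\asymp\sqrt\mu$ | $\asymp\sqrt\mu$ | $-1/2$ | $-1/2$ |

(c) *If* (A3a) *holds at $\bar z$, then $D(\bar z)=\emptyset$. If $D(\bar z)=\emptyset$, then the branch is $C^1$ in $\mu$ up to $\mu=0$, and $\|d\|=\mathcal O(\mu)$.*

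**Proof.** By (6) and Lemma 4.5, each regular end gives a branch

$$z(t^2):=\zeta(X(a,t,t),t,t)$$

for small $t>0$. It satisfies (a), and $JH$ is nonsingular on it. Differentiating (1) gives $d=-\mu z'(\mu)$. On the branch, a variable of degree $l$ equals $t^l$ times a $C^1$ function of $t$ that is positive at $0$. Its logarithmic derivative, multiplied by $-t/2$, tends to $-l/2$. This proves (b).

The first claim in (c) is part of Lemma 4.4. If $D(\bar z)=\emptyset$, the block $y_1$ is empty, so $\zeta$ and $\Phi$ are $C^1$ functions of $\xi$ and $\varepsilon t=\mu$. The implicit function theorem gives the second claim.

It remains to show that finitely many branches suffice. There are at most countably many regular ends with chart in $\mathcal C$, since the preimages of a regular value are isolated. Enumerate their branches. If the assertion were false, there would be solutions $z^k$ of (1), with $\|z^k\|\le R$ and $\mu_k\to0$, such that $z^k$ lies on none of the first $k$ branches. By Lemma 4.4 and the uniqueness in Lemma 4.5(b), a subsequence lies on a single branch. This is a contradiction. □

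For analytic data, such as an LQGNEP, Lemma 4.3 produces analytic charts. If only these are used to form $\mathcal C$, the branches are analytic in $\sqrt\mu$. For almost every centering vector, the square root law of [20] thus holds on bounded branches for LCPs with an arbitrary matrix.

The analysis in [8] rests on the estimate $\|d\|=\mathcal O(\|H\|)$. By part (c), condition (A3a) suffices for this estimate along the path. For analytic data it is also necessary.

**Proposition 4.7.** *Let $H$ be real analytic. The following holds for almost every $a\in K$. If $z^k\to\bar z$ solve* (1) *with $\mu_k\to0$, and $JH(z^k)d^k=-H(z^k)$ with $\|d^k\|=\mathcal O(\mu_k)$, then* (A3a) *holds at $\bar z$.*

**Proof.** For a selection $y$ of $r$ components of $H$, let $M_y$ be the set of zeros of $y$ at which $Jy$ is surjective. It is an analytic manifold of dimension $q-r$. Let $M_y'$ be the set of zeros of $H$ on those connected components of $M_y$ where $H\not\equiv0$. By analyticity, $M_y'$ is a null set in $M_y$. Hence

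$$\{JH(z)Jy(z)^\top v\mid z\in M_y',\ v\in\mathbb R^r\}$$

is a null set in $\mathbb R^q$. Let $a$ avoid these finitely many sets.

A cluster point $v$ of $-d^k/\mu_k$ satisfies $JH(\bar z)v=a$. The $D(\bar z)$-rows of $JH(\bar z)$ vanish, so $D(\bar z)=\emptyset$. Choose $y$ such that its gradients form a basis of the row space of $JH(\bar z)$. Then $a$ is in the range of $JH(\bar z)Jy(\bar z)^\top$, and so $\bar z\in M_y\setminus M_y'$.

Thus $H$ vanishes on $M_y$ near $\bar z$. Since $D(\bar z)=\emptyset$, these zeros belong to $S$. Surjectivity of $Jy(\bar z)$ now gives $\operatorname{dist}(z,S)=\mathcal O(\|y(z)\|)=\mathcal O(\|H(z)\|)$. □

## 5. Quadratic convergence

By Theorem 4.6(b), an unmodified Newton step from the central path at best halves $\lambda_i$ and $w_i$ for a degenerate index $i$, asymptotically. The square roots in (2) remove this obstacle, because they make all rows homogeneous of degree one in the small coordinates.

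**Lemma 5.1.** *Let a regular end for $a\in K$ be given, and let $D=D(\pi(\bar\xi))$. The following holds for all sufficiently small $t>0$. Put $\mu=t^2$, $\tau=\mu^2$ and $c=(\mu a)^D$, and enter* `(S.3)` *at a point*

$$z=\zeta(X(p,t,t^5),t,t^5),\qquad\|p-a\|\le t^4 . \tag{7}$$

*Then all systems* (2) *are uniquely solvable and the test* (3) *never fails.*

**Proof.** All constants in $\mathcal O$-terms are independent of $t$, of $p$ and of the iteration.

*Step 1: Homogeneity.* Write $\xi=(\xi_0,\eta)$ with $\eta=(\xi_1,\xi_2)$, and put $\Theta:=\Phi^D$. Let $E_t$ be the diagonal matrix with entry $1$ in the $D$-rows and $t$ elsewhere. With $\varepsilon:=\tau t$, equation (6) gives

$$H^D(\zeta)=\varepsilon E_t\,\Theta(\xi,t,\varepsilon),\qquad\tau c=\varepsilon E_t\,a^D . \tag{8}$$

The matrix $J_\xi\Theta$ has a bounded inverse near $(\bar\xi,0,0)$. By (5), we can write

$$\Theta(\xi,t,\varepsilon)=h(\zeta(\xi,t,\varepsilon),\eta,t),$$

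where $h$ is $C^1$. Each component of $h(z,\cdot,t)$ is either a linear form or the geometric mean of two linear forms that are positive near $\bar\eta=(\bar\xi_1,\bar\xi_2)$. Thus $h$ is positively homogeneous of degree one in $\eta$, and its second derivatives in $\eta$ are bounded near $(\bar z,\bar\eta,0)$.

As a reference point we take

$$\xi^\circ=(\xi_0^\circ,\eta^\circ):=X(a,t,0),\qquad z^\circ:=\zeta(\xi^\circ,t,0).$$

Then $h(z^\circ,\eta^\circ,t)=a^D$, and $\xi^\circ\to\bar\xi$ as $t\to0$.

*Step 2: One iteration.* Suppose that the current point is $z=\zeta(\xi,t,\varepsilon)$ with $\varepsilon=\tau t$ and

$$0<\varepsilon\le t^5,\qquad\|\xi_0-\xi_0^\circ\|\le t^3,\qquad\|\eta-\eta^\circ\|\le t^{3/2}. \tag{9}$$

Then $\sigma=\varepsilon/t^3\le t^2$ and $\|z-z^\circ\|=\mathcal O(t^3)$. Substitute

$$Jy(z)\,d=(e_0,\ \varepsilon e_1,\ \varepsilon t e_2).$$

By (8), system (2) is equivalent to the nonsingular system

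$$J_\xi\Theta\,e=-\Theta+\sigma a^D . \tag{10}$$

Let $J_\eta h$ be evaluated at $(z,\eta,t)$. Euler's identity gives $J_\eta h\,\eta=\Theta$. Together with Taylor's formula and (9), it also gives

$$\begin{aligned}J_\eta h\,\eta^\circ&=h(z,\eta,t)+J_\eta h\,(\eta^\circ-\eta)\\&=h(z,\eta^\circ,t)+\mathcal O(t^3)=a^D+\mathcal O(t^3).\end{aligned}$$

Since $J_\eta\zeta=\mathcal O(\varepsilon)$ and $\sigma t^3=\varepsilon$, we obtain

$$J_\xi\Theta\,(0,\ \sigma\eta^\circ-\eta)=-\Theta+\sigma a^D+\mathcal O(\varepsilon).$$

Comparison with (10) yields

$$e=(0,\ \sigma\eta^\circ-\eta)+\mathcal O(\varepsilon),\qquad d=\mathcal O(\varepsilon). \tag{11}$$

As $y$ is $C^2$, we have $y(z+d)=y(z)+Jy(z)d+\mathcal O(\varepsilon^2)$. Hence

$$y(z+d)=\big(\xi_0+\mathcal O(\varepsilon),\ \ \sigma\varepsilon\xi_1^\circ+\mathcal O(\varepsilon^2),\ \ \sigma\varepsilon t\xi_2^\circ+\mathcal O(\varepsilon^2)\big).$$

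Put $\varepsilon^+:=\sigma\varepsilon=\varepsilon^2/t^3$. Then $z+d=\zeta(\xi^+,t,\varepsilon^+)$, where

$$\|\xi_0^+-\xi_0\|=\mathcal O(\varepsilon),\qquad\|\eta^+-\eta^\circ\|=\mathcal O(t^2). \tag{12}$$

We now verify (3) for small $t$. Lemma 4.5(a) gives $z+d\in Z_I$. By (11), we have $\|d\|=\mathcal O(\tau t)$, so $\|d\|\le\tau$. Finally, (9) and (12) give $\Theta(\xi^+,t,\varepsilon^+)=a^D+\mathcal O(t^2)$. By (8),

$$\|H^D(z+d)-\sigma\tau c\|=\mathcal O(\varepsilon^+t^2)=\mathcal O(t)\,\mu\sigma\tau ,$$

which is at most $\beta\mu\sigma\tau$.

*Step 3: Induction.* At the point (7) we have $\varepsilon=t^5$ and $\|\xi-\xi^\circ\|=\mathcal O(t^4)$, because $X$ is $C^1$. So (9) holds initially.

As long as (9) holds, $\varepsilon$ is at least halved in each iteration. By (12), the total change of $\xi_0$ is therefore $\mathcal O(t^5)$. The next iterate satisfies $\|\xi_0-\xi_0^\circ\|=\mathcal O(t^4)$ and $\|\eta-\eta^\circ\|=\mathcal O(t^2)$. For small $t$ it again satisfies (9). □

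**Theorem 5.2.** *Let Assumption* 3.2 *hold. There is an open set $K^*\subseteq K$, with $K\setminus K^*$ of measure zero, such that the following holds for every $a\in K^*$ and every starting point in $Z_I$.*

(a) *Algorithm* 1 *visits* `(S.1)` *only finitely often. After finitely many iterations, each iteration solves one linear system and takes the full step.*

(b) *The iterates $z^k$ converge to a KKT point $z^*$. Both $\|z^k-z^*\|$ and $\|H(z^k)\|$ converge Q-quadratically to zero.*

**Proof.** Let $K^*$ be the set of all $a\in K$ that have a regular end. It is open by the inverse function theorem for $\Psi$. By Theorem 2.1(a) and (A2), the path $\mu\mapsto H^{-1}(\mu a)\in Z_I$ exists and has an accumulation point as $\mu\downarrow0$. By Lemma 4.4, every generic $a$ therefore belongs to $K^*$.

(a) Fix $a\in K^*$ and a regular end, with $\bar z=\pi(\bar\xi)$. All steps are well defined, and each call of PR terminates by Theorem 2.1(b). Suppose that `(S.1)` is visited infinitely often. Then $t:=\sqrt\mu$ tends to zero.

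At the end of `(S.1)` we have $H(z)=t^2p$ with $\|p-a\|\le t^2$. For small $t$, the point $\zeta(X(p,t,t),t,t)$ lies in $Z_I$ and has the same image under $H$. It equals $z$ by Theorem 2.1(a). By Lemma 4.5(a), the value $\min\{\lambda_i,w_i\}$ is $\asymp t$ for $i\in D(\bar z)$ and $\asymp t^2$ otherwise. Hence the algorithm sets $D=D(\bar z)$ for small $t$.

The target in `(S.2)` then has the entries $t^{10}a_l$ in the $D$-rows and $t^6a_l$ elsewhere. At the end of `(S.2)` we have $\|H(z)-b\|\le t^{14}$. So $H(z)$ has the same form as $b$, with $a$ replaced by a vector $p$ that satisfies $\|p-a\|\le t^4$. By (6) and the injectivity of $H$ on $Z_I$, the point $z$ is of the form (7). By Lemma 5.1, the algorithm never returns to `(S.1)`. This contradiction proves (a).

(b) After the last visit to `(S.1)`, the quantities $\mu,D,c$ are fixed and (3) always holds. Thus $\tau_{k+1}=\tau_k^2/\mu\le\tau_k/2$. The bound $\|d^k\|\le\tau_k$ shows that $z^k$ converges to some $z^*$, with $\|z^k-z^*\|\le2\tau_k$. Since $H^D(z^k)\to0$, we have $z^*\in S$.

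Row $n+1$ is not a $D$-row, and $c_{n+1}=2\beta\mu$. So the last test in (3) gives $H_{n+1}(z^k)\ge\beta\mu\tau_k$ for large $k$. With a local Lipschitz constant $L$ of $H$,

$$\beta\mu\tau_k\le\|H(z^k)\|\le L\|z^k-z^*\|\le2L\tau_k .$$

Both sequences are therefore $\asymp\tau_k$, and $\tau_{k+1}=\tau_k^2/\mu$ gives the assertion. □

Recall that a matrix is a *$P_0$-matrix* if all its principal minors are nonnegative. A matrix $M$ is an *$R_0$-matrix* if $x=0$ is the only solution of $x\ge0$, $Mx\ge0$, $x^\top Mx=0$.

**Corollary 5.3.** *The conclusions of Theorem* 5.2 *hold*

(a) *for every LQGNEP that satisfies* (A1) *and* (A2);

(b) *for every LCP $x\ge0$, $Mx+r\ge0$, $x^\top(Mx+r)=0$ with $M\in P_0\cap R_0$, written with $F(x,\lambda)=Mx+r-\lambda$ and $g(x)=-x$.*

**Proof.** In both cases $G$ is affine, so (A3b) holds. In case (b), the equation $JH(z)d=0$ reduces to $(M+\operatorname{diag}(\lambda_i/w_i))d_x=0$. This matrix is nonsingular for $M\in P_0$, which gives (A1).

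If $\|z^k\|\to\infty$ in $Z_I$ with $H(z^k)$ bounded, then a cluster point of $z^k/\|z^k\|$ satisfies $x=w\ge0$, $\lambda=Mx\ge0$, $\lambda\circ x=0$ and $x\ne0$. This contradicts $M\in R_0$, so (A2) holds. □

**Remark 5.4.** (a) For a given generic $a$, the proof needs (A3a) or (A3b) at only one accumulation point of the central path.

(b) System (2) may be solved inexactly, with a residual of norm at most $\mu^2\tau^2$. This adds a term of norm at most $t\varepsilon$ to (10), so (11) and the rest of the proof are unchanged. In contrast to [8, Section 6], the linear solver need not treat repeated constraints equally. □

## 6. Two examples

The first example shows that Theorem 4.6 needs its exceptional set, and that this set can contain the customary centering vector.

**Example 6.1.** Three players choose $x_\nu\ge0$ and minimize

$$\theta_1=\tfrac12x_1^2+x_1x_2+2x_1x_3,\qquad\theta_2=x_2(x_1+2x_3),\qquad\theta_3=\tfrac12x_3 .$$

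This is an LQGNEP, so (A3) holds. Take $a=(0,0,0,\,1,1,1,\,1,\kappa,1)$ with $\kappa>0$. Equation (1) gives $x_3=\mu$, $\lambda_1=w_1+w_2$ and $\lambda_2=w_1+\mu$. It reduces to

$$w_2=\frac{\kappa\mu}{w_1+\mu},\qquad w_1^2+\frac{\kappa\mu\,w_1}{w_1+\mu}=\mu ,$$

which has a unique positive solution.

For $\kappa<1$ we get $w_1\asymp w_2\asymp\sqrt\mu$. For $\kappa>1$ we get $w_1\asymp\mu$ and $w_2\to\kappa-1$. The customary choice $\kappa=1$ gives $w_1^3+\mu w_1^2=\mu^2$, and hence

$$w_1\asymp\mu^{2/3},\qquad w_2\asymp\mu^{1/3}.$$

This path is bounded but not differentiable in $\sqrt\mu$ at zero. □

The second example illustrates the scope of Theorem 5.2.

**Example 6.2.** Two players choose $x_1,x_2\in[0,1]$ and minimize $\theta_1=\frac12x_1^2$ and $\theta_2=x_1x_2$. After ordering by players, $JH$ is block triangular with nonsingular diagonal blocks on $Z_I$, so (A1) holds. Condition (A2) follows from Remark 3.3. Thus Corollary 5.3(a) applies.

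The equilibria form the segment $\{0\}\times[0,1]$, and all multipliers vanish there. The game is not monotone, $J_xF$ is singular, and no KKT point is strictly complementary. In particular, the local assumptions of [8] fail.

For every $a\in K$, the equations of the first player give $x_1\asymp\sqrt\mu$ on the central path. The multiplier of the constraint $x_2\ge0$ is then at least $x_1-\mathcal O(\mu)$, which forces $x_2=\mathcal O(\sqrt\mu)$. So the path converges to the end point $(0,0)$ of the segment, where both lower bounds are degenerate. □

## 7. Conclusion and outlook

Under the error bound hypothesis (A3), the bounded branches of almost every central path of a GNEP obey the square root law known from sufficient LCPs. Together with the global hypotheses (A1) and (A2), this gives Q-quadratic convergence of an interior point method with one linear system per iteration. Nonsingularity at the solution and strict complementarity play no role. For linear-quadratic games, no local assumption remains.

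The results are asymptotic. We have no bound on the number of iterations before the full steps begin, and we have not tested the algorithm numerically. Two theoretical questions also remain. First, the game in Example 6.1 is not of $P_0$ type, and we do not know whether exceptional centering vectors can violate the square root law for LQGNEPs satisfying (A1) and (A2). Second, Theorem 4.6 and Lemma 5.1 do not use (A1). It may therefore be possible to combine them with a homotopy method that passes turning points and to remove (A1) from Theorem 5.2.
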